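\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ee}{{\rm e}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\begin{document}

\title{A Stability Transition in the Inverse Spectral Problem \\
for Uncorrelated Scale Free Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectral density of the adjacency matrix serves as a fingerprint of a
network. We ask how accurately it determines the degree distribution of an
infinitely large uncorrelated network. The distribution is arbitrary, apart
from a bound $P(k)\le Mk^{-\lambda}$ with $\lambda>2$ and a lower bound on its
mean. Errors are measured by Wasserstein distances, for the degrees and for the
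squared eigenvalues. We prove that a transition takes place at $\lambda=3$. For
$\lambda\ge3$ the map from degrees to spectrum is bi-Lipschitz, even after a
Lorentzian broadening of any fixed width. For $2<\lambda<3$ its inverse is not
Lipschitz. In that range, at any fixed positive width, the worst error caused
by a small spectral error $\delta$ lies between two negative powers of
$\ln(1/\delta)$.
\end{abstract}

\newpage

\section{Introduction}

Many large networks are sparse and have degree distributions with a power law
tail $P(k)\approx k^{-\lambda}$ \cite{BA}. The standard reference models for
them are uncorrelated random networks, such as the configuration model and the
static model of Goh, Kahng and Kim \cite{GKK}. In the limit of large size, the
spectral density of such a network depends only on $P$.

Much effort has gone into computing this dependence. Dorogovtsev et al.\
\cite{DGMS} and Rodgers et al.\ \cite{RAKK} found that the spectral density
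inherits a power law tail. Nagao and Rodgers \cite{NR} treated a finite mean
degree. From a stationary point of the replica action they obtained an
effective medium equation, and from it the first corrections to the tail. The
existence of the limiting density, and exact equations for it, are established
in \cite{BL,B,AHM}.

One purpose of these studies is to read the statistics of a network from its
spectrum, and less is known in this direction. If all moments of $P$ are
finite, they can be computed recursively from the spectral moments, but a scale
free law has only finitely many. Under suitable conditions the extreme
eigenvalues are close to the square roots of the largest degrees \cite{CLV,BK},
which gives information on the far tail of $P$. If the mean degree diverges,
the spectral density becomes a free multiplicative convolution \cite{DLZ}.
Fitting parametric models to a spectral density is studied in \cite{SFM}, and
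the different question of cospectral mates of a sparse random graph in
\cite{VV}. We know of no earlier estimate of the error in the whole degree
distribution in terms of the error in the spectral density.

In this paper we obtain such estimates for the limiting density of uncorrelated
networks, uniformly over all laws with $P(k)\le Mk^{-\lambda}$ and mean at
least $1/M$. We use Wasserstein distances for the degrees and for the squared
eigenvalues. For $\lambda\ge3$ the two errors are comparable. For $2<\lambda<3$
they are not, and at any fixed positive spectral resolution the recovery is
only logarithmically stable. The critical value $\lambda=3$, which is the case
examined numerically in \cite{NR}, lies on the stable side.

The following picture guides the proof. A node of large degree $k$ produces a
spectral line near the squared eigenvalue $k$. Each neighbour of comparable
degree displaces this line by an amount of order one, and there are about
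$k^{3-\lambda}$ such neighbours. Thus the lines are sharp for $\lambda>3$, have
a width comparable to their spacing for $\lambda=3$, and merge for $\lambda<3$.
Low degrees have no lines of their own, and are recovered by an argument of
quasi-analytic type.

The plan is as follows. In \S2 we define the problem and state the theorem. In
\S3 we derive an exact formula for the difference of two spectral densities,
and in \S4 we deduce the logarithmic bound. In \S5 we determine the line shapes
in the tail region, which lead to the Lipschitz bound in \S6. In \S7 we
construct the unstable pairs.

\section{Inverse Problem}

Let $P$ be a law on $\{0,1,2,\dots\}$ with mean $p_P\in(0,\infty)$, and put
$\hat P(j)=(j+1)P(j+1)/p_P$. We write $D$ and $\hat D$ for variables with these
laws. A \emph{branch} is a Galton--Watson tree with offspring law $\hat P$.
Joining a root to $D$ independent branches, we obtain the local limit of the
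configuration model. The static model has a limit of the same form, with a
mixed Poisson law $P$ \cite{H}.

The adjacency operator $J$ of this tree is almost surely essentially
self-adjoint on finitely supported vectors \cite[Proposition 2.2]{B}. The same
then holds for a branch, since changing finitely many edges is a bounded
perturbation. The spectral density $\rho_P(\dd\mu)$ is the mean spectral
measure of $J$ at the root. It is the limit of the eigenvalue distributions of
the finite networks \cite{BL,B}. As it is symmetric, it carries the same
information as the law $\nu_P$ of $u=\mu^2$, whose mean is $p_P$.

For two laws $P$ and $Q$ we define
\begin{equation}
\sigma_k=Q(k)-P(k),\quad T_j=\sum_{k>j}\sigma_k,\quad
G(u)=\nu_Q((u,\infty))-\nu_P((u,\infty)).
\end{equation}
With the Lorentzian $L_\eta(u)=\eta/\{\pi(u^2+\eta^2)\}$, the distances to be
compared are
\begin{equation}
W(P,Q)=\sum_{j\ge0}|T_j|,\quad \Delta_0(P,Q)=\|G\|_1,\quad
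\Delta_\eta(P,Q)=\|L_\eta*G\|_1 .
\end{equation}
The first is the Wasserstein distance of $P$ and $Q$. The second is that of
$\nu_P$ and $\nu_Q$, and the third is its version at resolution $\eta$. Since
$p_Q-p_P=\sum_jT_j=\int G$, we have
\begin{equation}\label{mean}
|p_Q-p_P|\le W,\qquad |p_Q-p_P|\le\Delta_\eta\le\Delta_0\le p_P+p_Q .
\end{equation}

Let us fix $M\ge2$ and introduce the class
\begin{equation}
\K_\lambda=\{P:\ P(k)\le Mk^{-\lambda}\ \text{for all }k\ge1,\ \ p_P\ge1/M\},
\qquad\lambda>2 .
\end{equation}
It is convex, is compact for $W$, and decreases with $\lambda$. For large $M$
it contains the degree law of any given static model with exponent $\lambda$.
The worst error compatible with a spectral error $\delta$ is
\begin{equation}
\Omega_\eta(\delta)=\sup\{W(P,Q):\ P,Q\in\K_\lambda,\
\Delta_\eta(P,Q)\le\delta\}.
\end{equation}

\begin{theorem}
Fix $\lambda>2$, $M\ge2$ and $\eta\ge0$. There are constants $c,C>0$, depending
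only on these parameters, with the following properties.
\begin{enumerate}
\item[(i)] If $\lambda\ge3$, then
$c\,W(P,Q)\le\Delta_\eta(P,Q)\le C\,W(P,Q)$ for all $P,Q\in\K_\lambda$.
\item[(ii)] If $2<\lambda<3$, then
$\Omega_\eta(\delta)\le C\{\ln(1/\delta)\}^{-c}$ for all small $\delta$.
\item[(iii)] If $2<\lambda<3$ and $\eta>0$, then
$\Omega_\eta(\delta)\ge c\{\ln(1/\delta)\}^{-C}$ for all small $\delta$.
\item[(iv)] If $2<\lambda<3$, then the infimum of $\Delta_0(P,Q)/W(P,Q)$ over
distinct $P,Q\in\K_\lambda$ is zero.
\end{enumerate}
\end{theorem}

In particular, with or without broadening, the inverse map is Lipschitz on
$\K_\lambda$ if and only if $\lambda\ge3$. Below, $c$ and $C$ may change from
line to line. We put $\beta=\lambda-2$, so that
$\hat P(j)\le M^2(j+1)^{-1-\beta}$ on $\K_\lambda$.

\section{Variational Formula}

Let $m$ be the spectral measure of $J^2$ at the root of a branch. Its mean is
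the number of children of the root, and its variance is the number of
grandchildren. For $\zeta\notin(-\infty,0]$ we put
\begin{equation}\label{X}
X(\zeta)=\int\frac{\zeta}{\zeta+t}\,m(\dd t)
=1-\int\frac{t}{\zeta+t}\,m(\dd t).
\end{equation}
Thus $0<X\le1$ if $\zeta>0$, and $\Im X\ge0$ if $\Im\zeta>0$. For $\zeta=-z^2$,
the root entry of $(J-z)^{-1}$ is $-X/z$.

We take independent branches with variables $X_1,X_2,\dots$, whose roots have
$\hat D_1,\hat D_2,\dots$ children, and write
\begin{equation}
S_k=X_1+\dots+X_k,\qquad Z_k=\hat D_1+\dots+\hat D_k .
\end{equation}
The Schur complement formula gives the cavity equations
\begin{equation}\label{cavity}
X\overset{\rm law}{=}\frac{\zeta}{\zeta+S_{\hat D}},\qquad
\int\frac{\zeta}{\zeta+u}\,\nu_P(\dd u)=\E\frac{\zeta}{\zeta+S_D}.
\end{equation}
The law of $X(\zeta)$ and the measure $\nu_P$ are weakly continuous in $P$ for
the metric $W$. Indeed, along a convergent sequence the trees can be coupled to
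converge locally, and essential self-adjointness then gives strong resolvent
convergence.

The effect of attaching one more branch is measured by
\begin{equation}
e_j(\zeta)=\E\{\ln(\zeta+S_{j+1})-\ln(\zeta+S_j)\},\qquad
\bar e=\sum_j\hat P(j)e_j .
\end{equation}
For $\zeta\ge1$ we have $e_j\le2\,\E\{X_{j+1}/(\zeta+S_{j+1})\}$. By
exchangeability,
\begin{equation}\label{ebound}
0\le e_j\le1/\zeta\quad(\zeta>0),\qquad e_j\le2/(j+1)\quad(\zeta\ge1).
\end{equation}
An index $\theta$ will refer to the law $P_\theta=(1-\theta)P+\theta Q$. We
also define
\begin{equation}
\Phi(\zeta)=\int\ln(1+u/\zeta)\,(\nu_Q-\nu_P)(\dd u)
=\int_0^\infty\frac{G(u)}{\zeta+u}\,\dd u .
\end{equation}

\begin{lemma}\label{variation}
For $\zeta>0$,
\begin{equation}\label{var}
\Phi(\zeta)=\int_0^1\Big\{2\sum_jT_je_j^\theta(\zeta)
-(p_Q-p_P)\,\bar e^{\,\theta}(\zeta)\Big\}\dd\theta .
\end{equation}
If $P$ and $Q$ have bounded support, this holds for all
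$\zeta\notin(-\infty,0]$.
\end{lemma}

The proof uses the Bethe free energy of the monomer--dimer model \cite{ZM,AC}.
It plays the part of the replica action in \cite{NR}: being stationary, it only
has to be differentiated through its explicit parameters.

\begin{proof}
Suppose first that all degrees are at most $K$, and let $\zeta>2K$. For a law
$\Pi$ on $[0,1]$ we put
\[
\mathcal B(P,\zeta,\Pi)=2\,\E\ln(1+S_D/\zeta)-p_P\,\E\ln(1+X_1X_2/\zeta),
\]
where the $X_i$ are for the moment drawn from $\Pi$. Let $\Pi$ be the true law
of $X(\zeta)$, and expand $\mathcal B(P,\zeta,\Pi')$ in powers of $\Pi'-\Pi$.
The linear term is
\[
2p_P\int\Big\{\E\ln\Big(1+\frac{x+S_{\hat D}}{\zeta}\Big)
-\E\ln\Big(1+\frac{xX}{\zeta}\Big)\Big\}(\Pi'-\Pi)(\dd x).
\]
It vanishes, because by (\ref{cavity}) the expression in braces does not depend
on $x$. The remaining terms are $O(W(\Pi,\Pi')^2)$, since the integrands have
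bounded mixed second derivatives.

The cavity map contracts the Wasserstein distance by a factor $K/\zeta<1/2$.
Hence the true law is locally Lipschitz in $(\theta,\zeta)$. At the true law,
the total derivatives of $\mathcal B$ in $\theta$ and $\zeta$ therefore equal
the partial ones.

By exchangeability and (\ref{cavity}),
$\E\{S_D/(\zeta+S_D)\}=p_P\,\E\{X_1X_2/(\zeta+X_1X_2)\}$. It follows that
$-\zeta\partial_\zeta\mathcal B=\int u(\zeta+u)^{-1}\nu_P(\dd u)$. Integrating
from infinity, we find $\mathcal B=\int\ln(1+u/\zeta)\,\nu_P(\dd u)$. Now we
differentiate in $\theta$, sum by parts and use
$\E\ln(1+X_1X_2/\zeta)=\bar e$. This gives (\ref{var}), which extends to the
slit plane by analyticity.

In general we replace $D$ by $\min(D,K)$ in both laws. This replaces $T_j$ by
$T_j\one_{j<K}$. As $K\to\infty$ the measures $\nu$ converge together with
their means, and the right side converges by (\ref{ebound}).
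\end{proof}

\section{Logarithmic Bound}

For a real sequence $t\in\ell^1$ we define
\begin{equation}\label{Lambda}
\Lambda(\xi)=\sum_jt_j\ln\Big(1+\frac1{\xi+j}\Big)
=\int_0^\infty\frac{t_{\lfloor u\rfloor}}{\xi+u}\,\dd u
=\int_0^\infty\ee^{-\xi y}h(y)\,\dd y,
\end{equation}
where $h(y)=y^{-1}(1-\ee^{-y})\sum_jt_j\ee^{-jy}$ and the last form requires
$\Re\xi>0$. If $X$ were equal to its mean $x$, then $\sum_jt_je_j(\zeta)$ would
be $\Lambda(\zeta/x)$. But $\Lambda$ may be smaller than every power of
$1/\xi$, so the fluctuation of $X$ has to be controlled relative to $\Lambda$
itself. We first select points where this is possible, in the manner of P\'olya
peaks.

\begin{lemma}\label{peak}
There is an absolute constant $C_0$ with the following property. Suppose that
$\|t\|_1\le1/\ee$ and that $|t_j|\ge1/B$ for some $j\le B$. Put $A=C_0B^2$. For
every $Y\ge A$ there are $\xi\in[Y,Y^{22}]$ and $\omega\in[1,A\sqrt\xi]$ such
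that
\begin{equation}\label{regular}
\ee^{-\omega}\le\xi|\Lambda(\xi)|\le\ee^{-\omega/2},\qquad
|\Lambda^{(n)}(\xi)|\le2\Big(\frac{10\ee\omega}{\xi}\Big)^n|\Lambda(\xi)|
\quad(1\le n\le\omega).
\end{equation}
\end{lemma}

\begin{proof}
Let $w_1^2=-(j+\frac12)+i/(8B)$ with $\Re w_1=2d>0$. Then $|w_1|\le\sqrt{2B}$
and $cB^{-3/2}\le d\le1$. The imaginary part of the second form in
(\ref{Lambda}) is a Poisson integral, which shows that
$|\Lambda(w_1^2)|\ge1/B$.

Since $|w^2+u|\ge(\Re w)^2$ for $u\ge0$, the function
$f(w)=d^2\Lambda((w+d)^2)$ is bounded by $1$ on $\Re w>0$. In this half plane,
the harmonic measure of the slit $[Y^5,2Y^5]$ seen from $w$ is at least
$cY^{-5}\Re w$ for $|w|\le Y^5/2$, by scaling and Hopf's lemma. The two
constants theorem at $w_1-d$ gives $\max|f|\ge\exp(-CB^2Y^5)$ on the slit. For
large $C_0$ we thus have a point $\xi_*=\ee^{s_*}\in[Y^{10},9Y^{10}]$ with
$|\Lambda(\xi_*)|\ge\exp(-A\sqrt{\xi_*}/2)$.

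The function $U(s)=\ee^s\Lambda(\ee^s)$ is bounded by $1/\ee$ on $|\Im s|\le1$.
On the real line put $v=-\ln|U|\ge1$. Let $s_1$ minimise $v(s)2^{|s-s_*|}$, and
put $\omega=v(s_1)$. Then
\[
v(s)\ge\omega2^{-|s-s_1|},\qquad
1\le\omega\le\tfrac12A\,\ee^{s_*/2}2^{-|s_1-s_*|}\le\tfrac12A\,\ee^{s_1/2}.
\]
As $\ln A\le s_*/10$, this also gives $|s_1-s_*|\le7s_*/8$.

Next let $s_0$ maximise the modulus of $V(s)=U(s)\ee^{-\omega(s-s_1)^2}$ on the
real line. Since $|V(s_0)|\ge\ee^{-\omega}$, we have $|s_0-s_1|\le1$. Hence
$\xi=\ee^{s_0}$ and $\omega$ lie in the stated ranges, and the first part of
(\ref{regular}) holds.

On $|\Im s|=1$ we have $|V|\le\ee^\omega\le\ee^{2\omega}|V(s_0)|$. The three
lines theorem yields $|V(s)|\le|V(s_0)|\ee^{2\omega|\Im s|}$ in the strip, so
that $|U(s_0+z)|\le|U(s_0)|\ee^{5\omega|z|}$ for $|z|\le1$. Therefore
\[
|\Lambda(\xi+z)|\le2|\Lambda(\xi)|\ee^{10\omega|z|/\xi},\qquad|z|\le\xi/2 .
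\]
Cauchy's estimate with radius $n\xi/(10\omega)$ completes the proof.
\end{proof}

\begin{lemma}\label{compare}
There is an absolute constant $c_0>0$ with the following property. Let
$\|t\|_1\le1/\ee$, and let $\xi,\omega>0$ satisfy (\ref{regular}). Take any
degree law and $\zeta>0$, and put $x=\E X(\zeta)$. If
\begin{equation}\label{small}
\frac1\omega+\frac\omega\xi+(1-x)\Big(1+\frac{\omega^2}{\xi}\Big)
+\omega\Big|\frac{\zeta}{x\xi}-1\Big|\le c_0,
\end{equation}
then $|\sum_jt_je_j(\zeta)-\Lambda(\xi)|\le|\Lambda(\xi)|/2$.
\end{lemma}

\begin{proof}
Put $\psi(s)=-\ln\E\,\ee^{-sX}$, so that $0\le\psi(s)\le s$ for $s\ge0$.
Frullani's integral gives
\begin{equation}\label{frullani}
\sum_jt_je_j(\zeta)=\int_0^\infty\ee^{-\zeta s}\,\frac{\psi(s)}s\,
h(\psi(s))\,\dd s,\qquad|h|\le1 .
\end{equation}
The variance of $X$ is at most $1-x$. Hence $\psi(s)=xs+O((1-x)|s|^2)$ for
complex $|s|\le1$. By Rouch\'e's theorem $\psi$ has an analytic inverse $s(y)$
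on $|y|\le1/4$, with
\[
s(y)=y/x+O((1-x)|y|^2),\qquad ys'(y)/s(y)=1+O((1-x)|y|).
\]
Put $y_0=10\omega/\xi$. By (\ref{small}), the function
\[
\ee^{\xi y-\zeta s(y)}\,\frac{ys'(y)}{s(y)}=1+\sum_{n\ge1}r_ny^n
\]
is within $Cc_0$ of $1$ on $|y|\le4y_0$. Thus $|r_n|\le Cc_0(4y_0)^{-n}$.

The part $s\ge s(y_0)\ge y_0$ of (\ref{frullani}) is at most
$2\ee^{-5\omega}/\xi$ in modulus, since $\zeta\ge\xi/2$. The other part is
\[
I_0+\sum_{n\ge1}r_nI_n,\qquad I_n=\int_0^{y_0}y^n\ee^{-\xi y}h(y)\,\dd y .
\]
For $0\le n\le\omega$ we have
\[
|I_n-(-1)^n\Lambda^{(n)}(\xi)|\le\int_{y_0}^\infty y^n\ee^{-\xi y}\dd y
\le2y_0^n\ee^{-10\omega}/\xi .
\]
For $n>\omega$ we use $|I_n|\le y_0^n/\xi$. Since
$1/\xi\le\ee^\omega|\Lambda(\xi)|$, we get
$|I_n|\le3(\ee y_0)^n|\Lambda(\xi)|$ for all $n\ge1$. As $\ee<4$, the total
error is at most $C(c_0+\ee^{-4\omega})|\Lambda(\xi)|$.
\end{proof}

By (\ref{cavity}),
\begin{equation}\label{xnear1}
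0\le1-x(\zeta)\le\E\{\hat D/(\zeta+\hat D)\}\to0\qquad(\zeta\to\infty).
\end{equation}
For large $\xi$, the equation $\zeta=\xi x(\zeta)$ therefore has a solution in
$[\xi/2,\xi]$. We first draw a consequence for the linearised problem.

\begin{lemma}\label{linear}
If $t\in\ell^1$ and $\sum_jt_je_j(\zeta)=0$ for all large $\zeta$, then $t=0$.
\end{lemma}

\begin{proof}
Since $\zeta e_j(\zeta)\to1$ boundedly, we have $\sum_jt_j=0$, and so
$\xi\Lambda(\xi)\to0$. If $t\ne0$, we normalise it and let $Y\to\infty$ in
Lemma \ref{peak}. Then $\omega\to\infty$, while $\omega^2/\xi$ stays bounded.
With $\zeta=\xi x(\zeta)$, the condition (\ref{small}) eventually holds, and
Lemma \ref{compare} gives a contradiction.
\end{proof}

We also need to bound $\Phi$ on the real axis by the broadened data. Let
$\eta>0$. For $\Im\zeta\ge2\eta$ we have
$\Phi(\zeta)=\int(L_\eta*G)(u)\,(\zeta-i\eta+u)^{-1}\dd u$. Thus
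$|\Phi|\le\Delta_\eta/\eta$ whenever $|\Im\zeta|\ge2\eta$, while
$|\Phi|\le\Delta_0$ for $\Re\zeta\ge1$. Averaging the subharmonic function
$\ln|\Phi|$ over a circle of radius $4\eta$, we obtain
\begin{equation}\label{data}
|\Phi(\zeta)|\le C\Delta_\eta^{2/3}\Delta_0^{1/3},\qquad\zeta\ge4\eta+1 .
\end{equation}

\begin{proof}[Proof of part (ii)]
By (\ref{mean}) we may assume $\eta>0$. Put $\epsilon=W(P,Q)>0$ and
$\delta=\Delta_\eta(P,Q)$. We have $|T_j|\le C(j+1)^{-1-\beta}$. Let $t$ be $T$
divided by a constant, so that $\|t\|_1\le1/\ee$. Half of the sum $\sum|T_j|$
comes from $j\le C\epsilon^{-1/\beta}$. Hence Lemma \ref{peak} applies with
$B=C\epsilon^{-1-1/\beta}$. We take $Y=C_1A^{2/\beta}$ with a large constant
$C_1$. Then $\xi$ and $\omega$ are at most $C\epsilon^{-C}$.

Our aim is to show that $\ln(1/\delta)\le C\epsilon^{-C}$, so we may assume
$\delta\le1/\xi$. We choose $\zeta=\xi x_0(\zeta)$ and check (\ref{small}) for
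every $P_\theta$. First,
\[
\ee^{-\omega}\le\xi|\Lambda(\xi)|\le\Big|\sum_jt_j\Big|
+\sum_j|t_j|\frac{j+1}{\xi+j+1}\le C\xi^{-\beta}.
\]
Moreover $1-x_\theta\le C\xi^{-\beta}$ by (\ref{xnear1}), and
$\omega^2\le A^2\xi$. The first three terms of (\ref{small}) are therefore as
small as we wish when $C_1$ is large.

For the last term we use the mean field equation of \cite{DGMS,RAKK,NR}, with
an error bound. Put $F_\theta(x)=\sum_j\hat P_\theta(j)\,\zeta/(\zeta+jx)$. For
$x=\E X\ge1/2$ we have
\[
\E\frac{\zeta}{\zeta+S_j}-\frac{\zeta}{\zeta+jx}
=\E\frac{\zeta(S_j-jx)^2}{(\zeta+jx)^2(\zeta+S_j)}\in[0,1/\zeta].
\]
Hence $0\le x_\theta-F_\theta(x_\theta)\le1/\zeta$. Also $|F_\theta'|\le1/2$ on
$[1/2,1]$. It follows that
\begin{align*}
|x_\theta-x_0|&\le2|F_\theta(x_0)-F_0(x_0)|+2/\zeta\\
&\le C\Big\{\Big|\sum_k\sigma_k\frac{k\xi}{\xi+k}\Big|+|p_Q-p_P|
+\frac1\xi\Big\}.
\end{align*}
By summation by parts, the sum over $k$ is a constant multiple of
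$\xi^2\Lambda'(\xi)$. So (\ref{regular}) gives
$\omega|x_\theta-x_0|\le C(\omega^2\ee^{-\omega/2}+\omega/\xi)$, and
(\ref{small}) holds.

Lemmas \ref{variation} and \ref{compare} now give
$|\Phi(\zeta)|\ge c\,\ee^{-\omega}/\xi-\delta/\zeta$. Combined with
(\ref{data}), this yields $\delta^{2/3}\ge c\,\ee^{-\omega}/\xi$, as required.
\end{proof}

\section{Tail Region}

We now study the spectral line of a node of large degree. Such lines are
familiar from the single defect approximation \cite{BM,SC} and from \cite{NN}.
We need their shape in $L^1$, uniformly in the degree law.

The function $1+S_k/\zeta$ equals $1+\int(\zeta+t)^{-1}\sum_{i\le k}m_i(\dd t)$,
where $\sum_im_i$ has mass $k$ and first moment $Z_k$. It therefore has Krein's
exponential representation \cite{S}
\begin{equation}\label{krein}
\ln(1+S_k/\zeta)=\int_0^\infty\frac{\Xi_k(u)}{\zeta+u}\,\dd u,\qquad
0\le\Xi_k\le1 .
\end{equation}
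Here $-\pi\Xi_k(u)$ is the argument of $1+S_k/\zeta$ at $\zeta=-u+i0$. Letting
$\zeta\to+\infty$, we find $\int\Xi_k=k$ and $\int u\,\Xi_k=k^2/2+Z_k$.
Consequently $\int|u-k|\,|\Xi_k-\one_{[0,k]}|\,\dd u=Z_k$. Splitting at
$|u-k|=\sqrt{Z_k}$ gives
\begin{equation}\label{step}
\|\Xi_k-\one_{[0,k]}\|_1\le3\sqrt{Z_k}.
\end{equation}
We put $\gamma_j=\E(\Xi_{j+1}-\Xi_j)$, so that
$e_j(\zeta)=\int\gamma_j(u)(\zeta+u)^{-1}\dd u$. We also note that, by
subadditivity, on $\K_\lambda$
\begin{equation}\label{Zmoment}
\E Z_k^s\le C_sk,\qquad0<s<\min(\beta,1).
\end{equation}

\begin{lemma}\label{edge}
Let $\lambda>5/2$. Then $\|\gamma_j\|_1\le C$ on $\K_\lambda$. There are
probability measures $\bar m_j$ with
\begin{equation}\label{mbar}
\int\frac{\bar m_j(\dd u)}{\zeta+u}
=\E\int_0^1\frac{\dd t}{\zeta+S_j+tX_{j+1}} .
\end{equation}
As $j\to\infty$, both $\bar m_j([0,j/2])$ and the total variation of
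$\gamma_j-\bar m_j$ tend to zero, uniformly on $\K_\lambda$.
\end{lemma}

\begin{proof}
We switch on an edge continuously, as in the formula of Birman and Solomyak
\cite{BS}. Join a node $o$ to $j$ branches by ordinary edges, and to the root
$o'$ of one more branch by an edge of weight $\tau\in[0,1]$. Let $J_\tau$ be the
resulting operator, $\mathsf E_\tau$ the spectral resolution of $J_\tau^2$, and
$b$ the indicator vector of the children of $o'$.

We compute the $(o,o')$ entry of $(J_\tau-z)^{-1}$ in two ways, with
$\zeta=-z^2$. The Schur complement formula gives the left side of
\[
\frac{\tau X_{j+1}}{\zeta+S_j+\tau^2X_{j+1}}
=\langle\delta_o,(\zeta+J_\tau^2)^{-1}(\tau\delta_o+b)\rangle .
\]
The right side comes from $(J_\tau-z)^{-1}=(\zeta+J_\tau^2)^{-1}(J_\tau+z)$ and
the fact that the tree is bipartite. Integrating over $\tau$, and using the
uniqueness of Stieltjes transforms, we find
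\[
\gamma_j=\bar m_j+2\,\E\int_0^1\langle\delta_o,\mathsf E_\tau(\cdot)b\rangle
\,\dd\tau,\qquad
\bar m_j=\E\int_0^12\tau\langle\delta_o,\mathsf E_\tau(\cdot)\delta_o\rangle
\,\dd\tau .
\]
This $\bar m_j$ satisfies (\ref{mbar}). The total variation of
$\langle\delta_o,\mathsf E_\tau(\cdot)b\rangle$ is at most
$\|b\|=\hat D_{j+1}^{1/2}$. This is uniformly integrable because $\beta>1/2$,
and the first claim follows.

The same total variation is also at most
\[
\|\mathsf E_\tau([0,j/2])\delta_o\|\,\|b\|+\|\mathsf E_\tau((j/2,\infty))b\| .
\]
Chebyshev's inequality gives
$\|\mathsf E_\tau([0,j/2])\delta_o\|^2\le4Z_{j+1}/j^2$, which tends to zero in
probability by (\ref{Zmoment}). Further,
$\|\mathsf E_\tau((j/2,\infty))b\|^2\le2\|J_\tau b\|^2/j$. The numerator
depends only on two generations of the last branch, and is uniformly tight. The
remaining claims follow.
\end{proof}

The next estimate shows that $X$ stays close to $1$ near the spectrum.

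\begin{lemma}\label{wegner}
Let $\zeta=-u+iH$ with $H>0$ and $|u|\le16K$. Let $1\le\ell\le K$ and
$\kappa=1+\E\min(\hat D,K^2)$. For every degree law,
\[
\E|X-1|\le C\Big\{\frac\kappa\ell+\frac1H\sum_{|j-u|\le2\ell}j\hat P(j)
+\frac{K\kappa^2}{H\ell^2}\Big\}.
\]
\end{lemma}

\begin{proof}
We use the second form of (\ref{X}). For $|t-u|>\ell$ the integrand is at most
$32\min(t,K)/\ell$ in modulus, and Jensen's inequality gives the first term.
For $|t-u|\le\ell$ it is at most $t/H$. If $|\hat D-u|\le2\ell$, we use
$\int t\,m(\dd t)=\hat D$ and get the second term. Otherwise we use $t\le17K$
and $m([u-\ell,u+\ell])\le\min(1,Z_{\hat D}/\ell^2)$. Given $\hat D$, the last
quantity has mean at most $\min(1,\hat D\kappa/\ell^2)$. Its unconditional mean
is thus at most $\kappa^2/\ell^2$.
\end{proof}

For the rest of this section we fix $\lambda=3$ and $\eta>0$. Put
$\phi(y)=y/(1-y)$, with $\phi(1)=0$, and
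\[
I(\vartheta)=M^2\int_0^\infty
\big|\ee^{i\vartheta\phi(y)}-1-i\vartheta\min(y,1)\big|\,\frac{\dd y}{y^2}.
\]
This function is finite and continuous, and $I(0)=0$. Let $\mathcal L$ be the
set of laws on the real line whose characteristic function $\chi$ satisfies
\begin{equation}
|\chi-1|\le\ee^{I}-1,\qquad|\chi|\ge\ee^{-I}.
\end{equation}
It is tight and closed, and contains $\delta_0$. Hence
\begin{equation}
\mathcal H=\{L_\eta*\one_{[0,1]}*\Pi:\ \Pi\in\mathcal L\}
\end{equation}
is a compact set of probability densities in $L^1$. Their Fourier transforms
have no zeros in $(-2\pi,2\pi)$. These are the possible line shapes. The line
positions are
\begin{equation}
u_a=a+\kappa_a,\qquad\kappa_a=\E_0\min(\hat D,a),
\end{equation}
where $\E_0$ refers to $P$. We have $\kappa_a\le C\ln(a+1)$ and
$0\le\kappa_{a+1}-\kappa_a\le C/(a+1)$.

\begin{lemma}\label{line}
Given an integer $R\ge1$ and $\epsilon_0>0$, there is $a_0$ with the following
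property. If $P,Q\in\K_3$ and $a\ge a_0$ is an integer with
$aW(P,Q)\le1/a_0$, then some $g\in\mathcal H$ satisfies
\[
\|L_\eta*\gamma^\theta_{a+l}-g(\cdot-u_a-l)\|_1\le\epsilon_0
\qquad(0\le l<R,\ 0\le\theta\le1).
\]
\end{lemma}

\begin{proof}
Consider a sequence of triples $(P,Q,a)$ with $a\to\infty$ and $aW\to0$. It
suffices to find a subsequence and a $g\in\mathcal H$ for which the left side
tends to zero, for each fixed $l$ and any choice of $\theta$ along the
subsequence.

We first study the displacement $V=\sum_{i\le a}\phi(\hat D_i/a)$. Fix
$\vartheta$ and put $f=\ee^{i\vartheta\phi}-1$. Since
$\E_\theta|f(\hat D/a)|=O(a^{-1}\ln a)$, we have
\[
\E_\theta\,\ee^{i\vartheta V}=\exp\{a\,\E_\theta f(\hat D/a)+o(1)\}.
\]
The bound $\hat P(j)\le M^2j^{-2}$ and a Riemann sum give
\[
|a\,\E_0f(\hat D/a)-i\vartheta\kappa_a|\le I(\vartheta)+o(1).
\]
So for $\theta=0$ the laws of $V-\kappa_a$ are tight, and along a subsequence
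they converge to some $\Pi\in\mathcal L$.

The limit is the same for any choice of $\theta$, because
$a(\E_\theta-\E_0)f(\hat D/a)\to0$. To see this, we cut $f$ off smoothly near
$1$ and near infinity. This changes each term by an arbitrarily small amount.
For the resulting function $f_0$, the map $k\mapsto kf_0((k-1)/a)$ on the
non-negative integers is Lipschitz uniformly in $a$. Moreover
\[
p_{P_\theta}(\hat P_\theta-\hat P)(k-1)
=\theta k\sigma_k-\theta(p_Q-p_P)\hat P(k-1).
\]
Summation by parts gives $a(\E_\theta-\E_0)f_0(\hat D/a)=O(aW)\to0$.

Now fix a real $v$, and put $\zeta=-(u_a+l+v)+i\eta=-a-w$. Then $w=O(\ln a)$.
Lemma \ref{wegner} with $K=a$ and $\ell=a^{2/3}$ gives
$\E_\theta|X-1|\le Ca^{-1/4}$. Let $\Sigma_i$ be the sum of the variables $X$
of the $\hat D_i$ children of the root of the $i$-th branch. With probability
tending to one,
\[
\min_{i\le a}|\hat D_i-a|\ge a^{0.95},\qquad Z_a\le a^{1.05},\qquad
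\sum_{i\le a}|\Sigma_i-\hat D_i|\le a^{0.85}.
\]
The first statement is a union bound and the second follows from
(\ref{Zmoment}). The third is Markov's inequality given the $\hat D_i$. The
cavity recursion reads $X_i-1=\Sigma_i/(a+w-\Sigma_i)$, so that
\[
X_i-1-\phi(\hat D_i/a)
=\frac{a(\Sigma_i-\hat D_i)-w\hat D_i}{(a+w-\Sigma_i)(a-\hat D_i)} .
\]
On the above event the sum of these terms is $O(a^{-0.05})$. Hence, in
probability,
\[
\zeta+S_{a+l}+tX_{a+l+1}=(V-\kappa_a)+t-v+i\eta+o(1).
\]
The left side has imaginary part at least $\eta$. Taking imaginary parts in
(\ref{mbar}), we find that $(L_\eta*\bar m_{a+l}^\theta)(u_a+l+v)\to g(v)$,
where $g=L_\eta*\one_{[0,1]}*\Pi$. By Scheff\'e's lemma the convergence holds
in $L^1$. Lemma \ref{edge} allows us to replace $\bar m_{a+l}^\theta$ by
$\gamma_{a+l}^\theta$.
\end{proof}

\section{Lipschitz Bound}

The integer translates of each line shape are stable in the sense of \cite{JM}:
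there is $c_*>0$ such that
\begin{equation}\label{stable}
\Big\|\sum_lt_l\,g(\cdot-l)\Big\|_1\ge c_*\sum_l|t_l|\qquad(g\in\mathcal H).
\end{equation}
Let us recall the reason. The function
$\varphi(u)=\sin(\pi u)\sin(u)/(\pi u^2)$ is integrable, and its Fourier
transform is supported in $[-\pi-1,\pi+1]$. By Wiener's lemma \cite{Ka},
$\varphi=q*g$ with $q\in L^1$. The function $F=\sum_lt_l\varphi(\cdot-l)$
satisfies $F(l)=t_l$, and Bernstein's inequality gives
\[
\sum_l|t_l|\le\|F\|_1+\|F'\|_1\le(\pi+2)\|q\|_1
\Big\|\sum_lt_l\,g(\cdot-l)\Big\|_1 .
\]
The best constant in (\ref{stable}) is continuous in $g\in L^1$, so it is
bounded below on the compact set $\mathcal H$.

\begin{proof}[Proof of part (i)]
It suffices to treat $\lambda=3$. Lemmas \ref{variation} and \ref{edge} give
the identity
\begin{equation}\label{G}
G=\int_0^1\Big\{2\sum_jT_j\gamma_j^\theta
-(p_Q-p_P)\sum_j\hat P_\theta(j)\gamma_j^\theta\Big\}\dd\theta
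\end{equation}
in $L^1$, whenever $\lambda>5/2$. Hence $\Delta_\eta\le\Delta_0\le CW$.

For the lower bound we may assume $\eta>0$. Suppose that along a sequence of
pairs $\Delta_\eta/\epsilon\to0$, where $\epsilon=W(P,Q)>0$. Part (ii), applied
to a larger class, shows that $\epsilon\to0$. Put $t=T/\epsilon$, so that
$\|t\|_1=1$. By (\ref{G}) and (\ref{mean}),
\begin{equation}\label{Gamma}
\|\Gamma\|_1\to0,\qquad
\Gamma=\int_0^1\sum_jt_j\,L_\eta*\gamma_j^\theta\,\dd\theta .
\end{equation}

\emph{Low degrees.} Along a subsequence, $P$ and $Q$ converge to a common law,
and $t$ converges coordinatewise to some $t^\infty\in\ell^1$. By (\ref{data})
and the upper bound, $\Phi(\zeta)/\epsilon\to0$ for large $\zeta$. We pass to
the limit in (\ref{var}), using (\ref{ebound}). This gives
$\sum_jt_j^\infty e_j(\zeta)=0$ for the limiting law. By Lemma \ref{linear},
$t_j\to0$ for every fixed $j$.

\emph{Blocks.} Put $\tau(r)=\sup_{g\in\mathcal H}\int_{|u|\ge r}g$, which tends
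to zero as $r\to\infty$. Fix $R$ such that
$R^{-1}\sum_{l<R}\tau(\min(l,R-l))\le c_*/8$. We divide the integers into
consecutive blocks $[a,a+R)$, setting $t_j=0$ for $j<0$. By averaging over the
$R$ possible offsets, we can choose the division so that
\begin{equation}\label{leak}
\sum_a\sum_{l<R}|t_{a+l}|\,\tau(\min(l,R-l))\le c_*/8 .
\end{equation}
Here $a$ runs over the left endpoints of the blocks. Let $a_0$ be given by
Lemma \ref{line} with $\epsilon_0=c_*/4$. Since $\|t\|_1=1$, there is a left
endpoint $a_1\in[\epsilon^{-4/5},2\epsilon^{-4/5}]$ with
$|t_{a_1}|\le CR/a_1$.

The blocks with $a<a_0$ contribute $o(1)$ to $\|t\|_1$ and to $\Gamma$. Lemma
\ref{line} eventually applies to all blocks with $a_0\le a<a_1$, because
$a_1\epsilon\to0$. It provides a line shape $g_a$ for each of them.

\emph{High degrees.} Put
$\Theta_k=\sum_{j<k}(\gamma_j^\theta-\one_{[u_j,u_j+1)})$. The $k$ intervals in
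this sum are disjoint and lie in $[0,k+\kappa_k]$. By (\ref{step}), and
(\ref{Zmoment}) with $s=5/6$,
\[
\|\Theta_k\|_1\le3\,\E_\theta\sqrt{Z_k}+2\kappa_k\le Ck^{3/5}.
\]
Summation by parts and $|\sigma_k|\le Mk^{-3}$ give
\begin{align*}
\Big\|\sum_{j\ge a_1}t_j(\Theta_{j+1}-\Theta_j)\Big\|_1
&\le|t_{a_1}|\,\|\Theta_{a_1}\|_1
+\frac1\epsilon\sum_{k>a_1}|\sigma_k|\,\|\Theta_k\|_1\\
&\le CRa_1^{-2/5}+C\epsilon^{-1}a_1^{-7/5}\to0 .
\end{align*}
Also $u_{a+l}=u_a+l+O(R/a)$. For the blocks with $a\ge a_1$ we may therefore
use the line shape $g_a=L_\eta*\one_{[0,1]}\in\mathcal H$, at a total cost
$o(1)$.

\emph{Conclusion.} We have shown that
\[
\Big\|\Gamma-\sum_{a\ge a_0}F_a\Big\|_1\le\frac{c_*}4+o(1),\qquad
F_a=\sum_{l<R}t_{a+l}\,g_a(\cdot-u_a-l).
\]
By (\ref{stable}), $\sum_a\|F_a\|_1\ge c_*-o(1)$. The intervals $[u_a,u_a+R)$
are disjoint. By (\ref{leak}), the parts of the $F_a$ outside their own
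intervals have total norm at most $c_*/8$. Hence
$\|\sum_aF_a\|_1\ge3c_*/4-o(1)$, and $\|\Gamma\|_1\ge c_*/2-o(1)$. This
contradicts (\ref{Gamma}).
\end{proof}

\section{Instability}

Now let $2<\lambda<3$, so that $0<\beta<1$. We perturb a truncated power law by
a rapidly oscillating sequence. Oscillating perturbations are a standard source
of instability in inverse problems \cite{Ma}. Here the point is to show that
the neighbours of a hub wash the oscillation out.

\begin{proof}[Proof of part (iii)]
Let $K$ be a large integer, and let $P(k)$ be proportional to $k^{-\lambda}$ on
$1\le k\le2K$. On this range $k^{-\lambda}/2\le P(k)\le k^{-\lambda}$. We
define $Q=P+\sigma$ by
\begin{equation}
\sum_k\sigma_kz^k=\epsilon z^K\Big(\frac{1-z}2\Big)^K,\qquad
\epsilon=\frac{(2K)^{-\lambda}}4 .
\end{equation}
Then $|\sigma_k|\le P(k)/2$, and $P,Q\in\K_\lambda$ have the same mean.
Moreover $W\ge\|\sigma\|_1/2=\epsilon/2$. We shall prove that
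\begin{equation}\label{tiny}
\Delta_\eta(P,Q)\le C\exp(-cK^r),\qquad r=\beta(1-\beta)/9 .
\end{equation}
Part (iii) follows by taking $K$ of order $\{\ln(1/\delta)\}^{1/r}$.

By Lemma \ref{variation}, for $\Im\zeta>0$,
\begin{equation}\label{Phi}
\Phi(\zeta)=2\int_0^1\sum_k\sigma_k\,\E_\theta\ln(\zeta+S_k)\,\dd\theta .
\end{equation}
Suppose first that $|\zeta|\ge16K$. A tree with degrees at most $2K$ has
$\|J\|^2\le8K$. Hence $|X|\le2$ and $|S_k/\zeta|\le1/4$, and we may expand in
powers of $S_k/\zeta$. The moment $\E S_k^n$ is a polynomial in $k$ of degree
at most $n$, and $\sigma$ annihilates all polynomials of degree less than $K$.
Therefore
\begin{equation}\label{far}
|\Phi(\zeta)|\le(4K/|\zeta|)^K,\qquad|\zeta|\ge16K .
\end{equation}

Next let $|\zeta|\le16K$ and $\Im\zeta=H=K^{1-\beta-r}$. We apply Lemma
\ref{wegner} with $\ell=K^{1-\beta/3}$. Here $\kappa\le CK^{1-\beta}$, and the
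sum over $j$ is at most $C\ell^{1-\beta}=CK^{1-\beta-3r}$. We obtain
\begin{equation}\label{near}
\E_\theta|X-1|\le CK^{-2r}.
\end{equation}
Put $\chi(s)=\E_\theta\,\ee^{isX}$, so that $|\chi|\le1$ for $s>0$. Frullani's
integral turns (\ref{Phi}) into
\begin{equation}\label{osc}
\Phi(\zeta)=-2\epsilon\int_0^1\dd\theta\int_0^\infty\ee^{is\zeta}\chi(s)^K
\Big(\frac{1-\chi(s)}2\Big)^K\frac{\dd s}s .
\end{equation}

We claim that
\begin{equation}\label{cramer}
\Re\{1+\chi(s)\}\ge cK^{-\beta},\qquad0<s\le K^r .
\end{equation}
In the closed upper half plane $\Re(1+\ee^{iz})$ is non-negative. It is bounded
below by a positive constant at distance at least $1/400$ from
$\pi+2\pi\mathbb Z$. It thus suffices to show that $sX$ keeps this distance
with probability at least $cK^{-\beta}$.

If $s$ is at distance at least $1/200$ from $\pi+2\pi\mathbb Z$, this follows
from (\ref{near}). Otherwise $s>1$, and we consider the event
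\[
\frac{|\zeta|}{32s}\le\hat D\le\frac{|\zeta|}{16s}.
\]
The upper limit is at most $K$. The lower limit is at least
$K^{1-\beta-2r}/32$, which tends to infinity. So the event has probability at
least $cK^{-\beta}$. Given such a $\hat D$, (\ref{near}) shows that
$|S_{\hat D}-\hat D|\le\hat D/2$ with probability at least $1/2$. In that case
\[
|sX-s|=\frac{s|S_{\hat D}|}{|\zeta+S_{\hat D}|}
\in\Big[\frac1{70},\frac3{29}\Big],
\]
which proves (\ref{cramer}).

Since $|\chi|\le1$, we have $|(1-\chi)/2|^2\le1-\Re(1+\chi)/2$. Also
$|1-\chi|/2\le s$ by (\ref{near}). The part $s\le K^r$ of (\ref{osc}) is
therefore at most $K^r\exp(-cK^{1-\beta})$ in modulus. The rest is at most
$\exp(-HK^r)=\exp(-K^{1-\beta})$. Together with (\ref{far}), this gives
$|\Phi|\le C\exp(-cK^{1-\beta})$ on the whole line $\Im\zeta=H$.

For $\Im\zeta\ge\eta/2$ we have $|\Phi|\le2\Delta_0/\eta\le C$. The three lines
theorem now gives
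\[
|\Phi|\le C\exp(-cK^{1-\beta}/H)=C\exp(-cK^r)\qquad\text{on }\Im\zeta=\eta .
\]
Finally $(L_\eta*G)(u)=-\pi^{-1}\Im\Phi(-u+i\eta)$. Integrating over $u$, and
using (\ref{far}) for $|u|\ge16K$, we obtain (\ref{tiny}).
\end{proof}

\begin{proof}[Proof of part (iv)]
As the classes are nested, we may assume $5/2<\lambda<3$. Let $P_*(k)$ be
proportional to $k^{-\lambda}$ on $1\le k\le K/32$. For small $a>0$ and signs
$s_j=\pm1$, we define $P$ and $Q$ by
\[
P=\{1-(K+1)a\}P_*+a\sum_{k=K}^{2K}\delta_k,\qquad
T_j=\frac a2\,s_j\one_{K\le j<2K}.
\]
Both laws belong to $\K_\lambda$ when $a$ is small. By (\ref{G}),
\begin{equation}\label{ratio}
\frac{\Delta_0}W\le\frac2K\int_0^1\Big\|\sum_js_j\gamma_j^\theta\Big\|_1
\dd\theta+\frac CK\Big|\sum_js_j\Big| .
\end{equation}
By Lemma \ref{edge}, the range $u\le K/2$ contributes $o(1)$ as $K\to\infty$,
uniformly in $a$ and in the signs.

For $u>K/2$ we let $a\to0$ with $K$ fixed. Under $P_*$ a branch has
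$\|J\|^2\le K/8$. Hence $X(-u)\in[1,4/3]$, and $\Xi_k(u)$ is the indicator of
$S_k(-u)>u$. We couple the branches so that they converge locally as $a\to0$.
By (\ref{krein}), the functions $\Xi_k$ then converge in the weak$^*$ sense.
They take values in $[0,1]$ and all have integral $k$, and on $u>K/2$ the limit
takes only the values $0$ and $1$. So the convergence holds in
$L^1(K/2,\infty)$. It follows that $\gamma_j^\theta$ converges in
$L^1(K/2,\infty)$ to
\[
q_j(u)={\rm Prob}_*\{S_j(-u)\le u<S_{j+1}(-u)\}.
\]

These functions vanish for $u>3K$ and satisfy $\sum_jq_j\le1$. Moreover
$X(-u)=1$ if $\hat D=0$, and $X(-u)\ge1+\hat D/u$ in general. Since
$\hat D\ge K/100$ with probability at least $cK^{-\beta}$, the variance of
$X(-u)$ is at least $cK^{-\beta}$ for $K/2<u\le3K$. The Berry--Esseen
inequality gives $q_j\le CK^{-(1-\beta)/2}$ for $j\ge K$.

For independent uniform signs, the mean of $\|\sum_js_jq_j\|_1+|\sum_js_j|$ is
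thus at most
\[
\int_{K/2}^{3K}\Big(\sum_jq_j^2\Big)^{1/2}\dd u+\sqrt K=o(K).
\]
We fix signs for which this bound holds, and then take $a$ small. The right
side of (\ref{ratio}) then tends to zero as $K\to\infty$.
\end{proof}

\section{Discussion}

We have shown that, within the classes $\K_\lambda$, the degree distribution of
an uncorrelated network is a Lipschitz function of its limiting spectral
density exactly when $\lambda\ge3$. Below this exponent, and at any fixed
positive resolution, the stability is logarithmic. The unstable pairs are
truncated power laws with an oscillating perturbation. The instability thus
concerns the recovery of an unknown distribution, and not the fitting of the
two parameters of the static model.

The theorem also applies to a finite network. Suppose that the distribution of
its squared eigenvalues is within Wasserstein distance $\delta$ of $\nu_P$,
where $P\in\K_\lambda$. By the triangle inequality, the best fitting law in
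$\K_\lambda$ is then within $\Omega_0(2\delta)$ of $P$. For $\lambda\ge3$ this
estimate is as accurate as the spectrum itself, up to a constant. Some
hypothesis like the absence of correlations is necessary: a star with four
leaves and a square with an additional isolated node have the same spectrum but
different degrees.

Two questions remain open for $2<\lambda<3$. The first is the exact power of
the logarithm. The line width $k^{3-\lambda}$ suggests the exponent
$(\lambda-1)/(3-\lambda)$, but we have not proved this. The second is the
modulus of continuity at $\eta=0$, for which we have only the bound (ii) and
the failure of Lipschitz continuity in (iv).

\end{document}
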